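\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Implicit Regularizers of Reparametrized Models:\\ On the Necessity of Mirror Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit bias of gradient flow is often described by a function that the flow minimizes among all interpolating solutions. We determine which reparametrized linear models admit such a function. For every regular analytic parametrization of at least three weights, with any number of parameters, exactly one of two alternatives holds. Either gradient flow is, near every initialization, a mirror flow up to a change of time, or at almost every initialization each function it minimizes is constant on a punctured neighborhood of the initial weights. The function is not assumed to be convex, continuous or measurable. A Lie bracket condition, which relaxes the notion of commuting parametrization, decides between the alternatives. As a consequence, matrix factorization of any depth, tensor factorization and linear convolutional networks almost surely have no such regularizer, at any scale of random initialization.
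\end{abstract}

\section{Introduction}

An underdetermined regression problem $Zw=Y$ has many solutions, and the \emph{implicit bias} of a training method is its choice among them. Suppose the weights $w\in\RR^d$ are written as $w=G(x)$ and the parameters $x$ follow the gradient flow of $L\circ G$. Then
\begin{equation}\label{eq:w}
\dot w(t)=-K(x(t))\nabla L(w(t)),\qquad K(x)=\partial G(x)\partial G(x)^\top .
\end{equation}
The most useful description of the bias is a variational one:
\begin{equation}\label{eq:var}
w_\infty\in\operatorname*{argmin}\{R(w): Zw=Y\}.
\end{equation}
Here the \emph{implicit regularizer} $R$ may depend on the architecture and the initialization, but not on the data.

The standard way to obtain \eqref{eq:var} is to recognize \eqref{eq:w} as a mirror flow. Li, Wang, Lee and Arora \cite{LWLA} showed that this works when the gradient fields of the coordinates of $G$ commute. Azulay et al.\ \cite{Azulay} observed that a \emph{time-warped} mirror flow
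\begin{equation}\label{eq:warp}
\frac{\dd}{\dd t}\nabla R(w(t))=-a(t)\nabla L(w(t)),\qquad a(t)>0,
\end{equation}
is enough. Many important models do not commute, including matrix factorization, which is not a mirror flow \cite{LWLA}. That fact rules out one method of proof, but it does not rule out \eqref{eq:var}. For matrix factorization, the question of which function is minimized goes back to \cite{G17}. Norms and quasi-norms have been excluded \cite{RC}. Arbitrary functions have been excluded for certain ReLU networks \cite{VS}, by constructions specific to that activation. To our knowledge the general question has remained open: \emph{for which parametrizations does gradient flow have an implicit regularizer of any kind?}

We answer it with the construction at the center of \cite{LWLA}. There, one flows along the gradient of $\ip{\theta}{G}$ for unit time, and commutation makes the resulting map $\theta\mapsto w$ the gradient of a convex potential. We study the same map without assuming commutation, and show that the existence of a regularizer forces a potential to appear. Our contributions are as follows.
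\begin{itemize}
\item In Section~\ref{sec:main} we prove that an informative implicit regularizer exists on a non-null set of initializations if and only if gradient flow is locally a time-warped mirror flow at every initialization (Theorem~\ref{thm:main}). Necessity uses only the squared loss and datasets with one or two samples. We do not assume that $K$ is a function of $w$.
\item The same theorem gives two further equivalent conditions. One is a Lie bracket condition on $G$. The other says that the solution depends only on the set $\{Zw=Y\}$, and not on the equations chosen to describe it.
\item In Section~\ref{sec:none} we reduce nonexistence to the linear independence of three vectors. We verify it for deep and symmetric matrix factorization, tensor factorization and linear convolutional networks (Corollary~\ref{cor:models}). For these models the obstruction also holds far from the initialization (Theorem~\ref{thm:global}).
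\end{itemize}

\section{Related work}

\paragraph{Implicit regularizers.}
Mirror descent selects the Bregman projection of its initialization \cite{G18}. This yields regularizers for commuting measurements and diagonal networks \cite{G17,Woodworth,AW}, and \cite{LWLA} unified these cases. Time warping was used for further models in \cite{Azulay} and has recently been developed for singular mirror maps \cite{Vega}. These works give sufficient conditions for \eqref{eq:var}. The necessary condition in \cite{LWLA} concerns whole trajectories under all time-dependent losses, and presupposes a Legendre function. Our hypothesis concerns only endpoints under the squared loss, and allows any function.

\paragraph{Impossibility results.}
The nuclear norm conjecture of \cite{G17} was questioned in \cite{Arora} and refuted in \cite{LLL}. Razin and Cohen \cite{RC} gave problems on which matrix factorization drives all norms and quasi-norms to infinity. Vardi and Shamir \cite{VS} introduced the formulation we use, in which $R$ is arbitrary and is shown to be constant. Related impossibility results for stochastic convex optimization are in \cite{Dauber}. We treat a fixed initialization, and make no claim about the limit of vanishing initialization.

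\paragraph{Characterizing mirror descent.}
Hessian metrics are characterized among Riemannian metrics in \cite{ABB}, and flows for non-Hessian metrics are discussed in \cite{GWS}. Csisz\'ar \cite{Csiszar} derived separable Bregman divergences from axioms on selection rules, including a locality axiom that we do not impose. When $G$ is a diffeomorphism, the equivalence of (c) and (e) in Theorem~\ref{thm:main} is close to Kurose's description of conformally flat statistical manifolds \cite{Kurose}. For regret, rather than implicit bias, the role of Hessian compatibility is studied in \cite{Barakat}. Reading the choices of an algorithm as revealed preferences, and turning non-integrability into preference cycles, are ideas from consumer theory \cite{Samuelson,HR}.

\section{Preliminaries and notations}\label{sec:pre}

\textbf{Notations.} A \emph{dataset} with $n$ samples is a pair $(Z,Y)\in\RR^{n\times d}\times\RR^n$. Its loss is $\frac12|Zw-Y|^2$, and $\row Z$ is the row space of $Z$. Vector fields act on functions by differentiation, $[X,X']=XX'-X'X$ is the Lie bracket, and $e^{tX}$ is the flow of $X$. Analytic means real analytic. We use the fact that the zero set of a nonzero analytic function on a connected manifold is null.

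\subsection{Parametrizations}

Throughout, $M$ is a connected analytic Riemannian manifold of finite dimension $m$, for example a connected open subset of $\RR^m$. The parametrization $G:M\to\RR^d$ is analytic and \emph{regular}, meaning that $\partial G$ has rank $d$ everywhere. We always assume $d\ge3$. Taking $G$ to be the identity includes Riemannian gradient flow for any analytic metric.

For $u\in\RR^d$ let $X_u=\nabla\ip{u}{G}$. This field is linear in $u$, and $X_uG=Ku$ with $K$ symmetric positive definite. Gradient flow is $\dot x=-X_{\nabla L(G(x))}(x)$. A \emph{time-dependent loss} is smooth in $w$ and piecewise constant in time. Following \cite{LWLA}, put
\[
\Psi_x(\theta)=G(e^{X_\theta}x).
\]
Its domain $\Theta_x\subseteq\RR^d$ is open and star-shaped, and $\partial\Psi_x(0)=K(x)$. So for $y$ near $G(x)$, the equation $\Psi_x(\theta)=y$ has a unique small solution $\theta(x,y)$, which is analytic in $(x,y)$. On functions of $(x,y)$, the fields $X_u$ act in $x$. Differentiating $\theta(x,G(x))=0$ gives
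\begin{equation}\label{eq:graph}
\theta=0,\qquad \partial_y\theta=K(x)^{-1},\qquad X_u\theta=-u\qquad\text{when }y=G(x).
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:pre}.

\begin{lemma}\label{lem:one}
Let $0\ne\theta\in\Theta_x$. For the one-sample dataset $(\theta^\top,\ip{\theta}{\Psi_x(\theta)})$, gradient flow from $x$ traverses the arc $\{e^{sX_\theta}x:0\le s<1\}$, and its weights converge to $\Psi_x(\theta)$.
\end{lemma}

\begin{lemma}\label{lem:limit}
Let $x_0\in M$ and let $Z_0$ have full row rank. For $(x,Z,Y)$ near $(x_0,Z_0,Z_0G(x_0))$, gradient flow from $x$ converges to an interpolating point. Both its length and the time integral of its residual $|Zw(t)-Y|$ are $O(|ZG(x)-Y|)$. The limit $S(x,Z,Y)$ of its weights is analytic in $(x,Z,Y)$.
\end{lemma}

\subsection{Implicit regularizers and time-warped mirror flow}

\begin{definition}[Implicit regularizer]\label{def:reg}
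Let $U$ be a neighborhood of $x_0$ and let $\Omega\supseteq G(U)$ be open. A function $R:\Omega\to[-\infty,\infty]$ is an \emph{implicit regularizer at $x_0$} if the following holds for every dataset. Whenever gradient flow from $x_0$ stays in $U$ and converges to $x_\infty\in U$ with $ZG(x_\infty)=Y$,
\[
R(G(x_\infty))\le R(w)\qquad\text{for all }w\in\Omega\text{ with }Zw=Y.
\]
It is \emph{global} if $U=M$. It is \emph{informative} if it is not constant on any punctured neighborhood of $G(x_0)$.
\end{definition}

Constants are always implicit regularizers, so some nontriviality condition is needed. Ours is weak: any $R$ for which \eqref{eq:var} identifies the solution uniquely is informative. Penalties on parameters are also covered. If $x_\infty$ always minimizes a cost $\mathcal C$ among interpolating parameters, then $R(w)=\inf_{G(x)=w}\mathcal C(x)$ is an implicit regularizer.

\begin{definition}[Time-warped mirror flow]\label{def:warp}
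Gradient flow is a \emph{time-warped mirror flow near $x_0$} if there are a neighborhood $U$ of $x_0$, an open ball $\Omega\supseteq G(U)$ and a strongly convex analytic $R:\Omega\to\RR$ with the following property. For every time-dependent loss, until the flow from $x_0$ leaves $U$,
\[
K(x(t))=a(t)\,\nabla^2R(w(t))^{-1}\qquad\text{for some scalar }a(t)>0.
\]
\end{definition}

By \eqref{eq:w}, this identity implies \eqref{eq:warp}. The factor $a(t)$ may depend on the loss, but $R$ may not.

\section{Any gradient flow with an implicit regularizer is a time-warped mirror flow}\label{sec:main}

\subsection{Projectively commuting parametrization}

\begin{definition}\label{def:proj}
The parametrization $G$ is \emph{projectively commuting} if, for all $u,v\in\RR^d$ and every iterated Lie bracket $\xi$ of $X_u$ and $X_v$,
\[
(\xi G)(x)\in\spn\{K(x)u,K(x)v\}\qquad\text{for all }x\in M.
\]
\end{definition}

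Commuting parametrizations satisfy this because their brackets vanish. The class is strictly larger.

\begin{example}
Let $G(p,q)=pq$ be the product of two quaternions, not both zero. Then $K=(|p|^2+|q|^2)I$, so gradient flow is a time-warped mirror flow with $R(w)=\frac12|w|^2$. By Theorem~\ref{thm:main} below, $G$ is projectively commuting. It is not commuting, since $[X_u,X_v]G=4\ip{u}{G}v-4\ip{v}{G}u$.
\end{example}

Replacing $(Z,Y)$ by $(PZ,PY)$, with $P$ invertible, changes the loss but not its set of minimizers. This suggests one more property.

\begin{definition}\label{def:inv}
An initialization $x$ is \emph{weighting-invariant} if, for every $Z\in\RR^{2\times d}$ of rank two and every invertible $P\in\RR^{2\times2}$, we have $S(x,PZ,PY)=S(x,Z,Y)$ for all $Y$ sufficiently near $ZG(x)$.
\end{definition}

\subsection{Main equivalence result}

The proof rests on three lemmas, proved in Appendix~\ref{app:main}. The first removes the need for any regularity of $R$. One-sample datasets force its small sublevel sets to be convex, with normal field $\theta$.

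\begin{lemma}\label{lem:pref}
If $x$ has an informative implicit regularizer, then $x$ is weighting-invariant. It suffices that Definition~\ref{def:reg} hold for datasets with at most two samples.
\end{lemma}

The second lemma constructs a convex potential for each initialization and describes how it changes when the initialization moves. Below, $\nabla\cR$ and $\nabla^2\cR$ are derivatives in $y$.

\begin{lemma}\label{lem:pot}
Suppose every initialization is weighting-invariant, and let $x_0\in M$. There are a neighborhood $U$ of $x_0$, an open ball $\Omega\supseteq G(U)$ centered at $G(x_0)$, and analytic maps $\cR:U\times\Omega\to\RR$ and $c:U\times\Omega\to\RR^d$ such that:
\begin{enumerate}
\item[(i)] $\cR(x,\cdot)$ is strongly convex, uniformly in $x$;
\item[(ii)] at $y=G(x)$ we have $\cR=0$, $\nabla\cR=0$ and $\nabla^2\cR=K(x)^{-1}$;
\item[(iii)] $X_u\nabla\cR=-u+\ip{c}{u}\nabla\cR$ for all $u\in\RR^d$.
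\end{enumerate}
\end{lemma}

This is not yet a mirror flow. If $c$ depended on $y$, the potential would change shape during training. The third lemma shows that finitely many parameters cannot accommodate such changes.

\begin{lemma}\label{lem:finite}
In Lemma~\ref{lem:pot}, after shrinking $U$, the map $c(x,y)$ does not depend on $y$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $G:M\to\RR^d$ be a regular analytic parametrization, with $M$ connected and $d\ge3$. The following are equivalent.
\begin{enumerate}
\item[(a)] The set of initializations with an informative implicit regularizer is not null.
\item[(b)] The set of weighting-invariant initializations is not null.
\item[(c)] Gradient flow is a time-warped mirror flow near every initialization.
\item[(d)] Every initialization has a strongly convex analytic implicit regularizer.
\item[(e)] $G$ is projectively commuting.
\end{enumerate}
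\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(b)} is Lemma~\ref{lem:pref}.

\emph{(b)$\Rightarrow$(c).} Fix $Z$ and $P$. By Lemma~\ref{lem:limit}, the map
\[
(x,\rho)\mapsto S(x,PZ,P(ZG(x)-\rho))-S(x,Z,ZG(x)-\rho)
\]
is analytic near $M\times\{0\}$. Its Taylor coefficients in $\rho$ are analytic on $M$ and vanish on a non-null set, so they vanish identically. Thus every initialization is weighting-invariant.

Fix $x_0$ and apply Lemmas~\ref{lem:pot} and~\ref{lem:finite}. Differentiating (iii) in $y$ gives
\[
X_u\nabla^2\cR=\ip{c(x)}{u}\nabla^2\cR .
\]
A gradient flow has the form $\dot x=X_{u(t)}(x)$. While it stays in $U$, we therefore have, for every $y\in\Omega$,
\[
\nabla^2\cR(x(t),y)=a(t)^{-1}\nabla^2\cR(x_0,y),\qquad
a(t)=\exp\Big(-\int_0^t\ip{c(x(s))}{u(s)}\,\dd s\Big).
\]
At $y=w(t)$ the left side is $K(x(t))^{-1}$, by (ii). So $R=\cR(x_0,\cdot)$ satisfies Definition~\ref{def:warp}.

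\emph{(c)$\Rightarrow$(d).} This is the argument of \cite{G18,Azulay}. Subtract a linear function from $R$ so that $\nabla R(G(x_0))=0$. The gradient of the loss lies in $\row Z$, so \eqref{eq:warp} gives $\nabla R(w(t))\in\row Z$. The same holds in the limit, and this is the optimality condition for minimizing $R$ on $\Omega\cap\{Zw=Y\}$.

\emph{(d)$\Rightarrow$(a)} holds because strongly convex functions are informative.

\emph{(c)$\Rightarrow$(e).} Fix $x_0,u,v$, let $n\perp u,v$, and put $F(x)=\ip{n}{\nabla R(G(x))}$. Compositions of flows of $\pm X_u,\pm X_v$ are gradient flows of time-dependent linear losses. By \eqref{eq:warp}, $F$ is constant along all short compositions that start at $x_0$. Differentiating in the flow times shows that $X_{u_1}\cdots X_{u_k}F(x_0)=0$ whenever $k\ge1$ and $u_i\in\{u,v\}$. Hence every iterated bracket $\xi$ satisfies
\[
0=\xi F(x_0)=\ip{n}{\nabla^2R(G(x_0))\,(\xi G)(x_0)}.
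\]
Since $\nabla^2R(G(x_0))$ is a positive multiple of $K(x_0)^{-1}$, this is (e).

\emph{(e)$\Rightarrow$(b).} Fix $x_0$ and a matrix $Z$ with independent rows $u,v$. The Hermann--Nagano theorem \cite{Nagano} states that an orbit of a family of analytic vector fields is an immersed submanifold, whose tangent spaces are spanned by the fields and their iterated brackets. Let $O$ be the orbit of $\{X_u,X_v\}$ through $x_0$. By (e), $G|_O$ has constant rank two. So a small neighborhood $O'$ of $x_0$ in $O$ maps onto a surface whose tangent plane at $G(x_0)$ is $K(x_0)\row Z$. As $ZK(x_0)Z^\top$ is invertible, we may assume that $Z$ is injective on this surface.

Gradient flow for $(PZ,PY)$ moves along combinations of $X_u$ and $X_v$. By Lemma~\ref{lem:limit}, the integral of the absolute values of their coefficients tends to zero as $Y\to ZG(x_0)$. For $Y$ close enough, the flow thus stays in a compact subset of $O'$. Its weights converge to the unique point of $G(O')$ with $Zw=Y$, and this point does not depend on $P$.
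\end{proof}

The proof of (d) applies to every loss of the form $\widetilde L(Zw)$. So an arbitrary informative regularizer for two-sample least squares, on a non-null set of initializations, already yields a Bregman divergence that works locally for all sample sizes and all such losses.

\section{Standard factorized models have no implicit regularizer}\label{sec:none}

We say that $G$ \emph{fails the bracket test at $x$} if, for some $u,v$, the three vectors
\begin{equation}\label{eq:test}
Ku,\qquad Kv,\qquad [X_u,X_v]G=X_u(Kv)-X_v(Ku)
\end{equation}
are linearly independent at $x$. By Theorem~\ref{thm:main}, failure at one point excludes informative regularizers at almost every point. One might still hope for a function that is constant near the initial weights and useful farther away. The next result, proved in Appendix~\ref{app:none}, addresses this.

\begin{theorem}\label{thm:global}
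If $G$ fails the bracket test at $x_0$, then every global implicit regularizer at $x_0$ is locally constant at almost every point of $\Psi_{x_0}(\Theta_{x_0})$, the set of solutions of one-sample problems.
\end{theorem}

For $G(U)=UU^\top$ with $W_0=U_0U_0^\top$ positive definite, we have $\Psi_{U_0}(\theta)=e^{2\theta}W_0e^{2\theta}$. The set in Theorem~\ref{thm:global} is then the whole positive definite cone, however small $U_0$ is.

\begin{corollary}\label{cor:models}
Let $G$ be one of the following models, wide enough that $\partial G$ is surjective at some point.
\begin{enumerate}
\item[(1)] Deep matrix factorization $W_N\cdots W_1$, with $W_\ell\in\RR^{n_\ell\times n_{\ell-1}}$, $N\ge2$, $n_0n_N\ge3$ and hidden widths at least two. This includes fully connected linear networks with one output.
\item[(2)] Symmetric factorization $UU^\top$, with values in the symmetric $n\times n$ matrices, $n\ge2$.
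\item[(3)] Tensor factorization $\sum_jx_j^1\otimes\cdots\otimes x_j^N$, with $N\ge3$, at least two summands, and all mode sizes at least two.
\item[(4)] Circular convolution $x^1*\cdots*x^N$, with $x^\ell\in\RR^d$, $N\ge2$ and $d\ge3$.
\end{enumerate}
Then Lebesgue-almost every initialization has no informative implicit regularizer, and satisfies the conclusion of Theorem~\ref{thm:global}.
\end{corollary}

\begin{proof}
Each $G$ is polynomial, so its regular points form an open set of full measure. We take $M$ to be a component of that set. The vectors \eqref{eq:test} are polynomial in $x$. If they are independent at one point, regular or not, then they are independent almost everywhere. So it suffices to find one such point for each model. Write $E_{ij}$ for matrix units.

(1) After transposing, we may assume $n_0\ge n_N$. Then $E_{12}$ is available, and so is some $F\in\{E_{13},E_{21}\}$. The $\ell$-th layer of $X_A$ is
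\[
(W_N\cdots W_{\ell+1})^\top A\,(W_{\ell-1}\cdots W_1)^\top .
\]
Take $W_1=E_{11}+E_{22}$ and $W_\ell=E_{11}$ for $\ell\ge2$. Listing layers from first to last, at this point we find
\begin{align*}
[X_{E_{11}},X_{E_{12}}]&=\big((N-1)E_{12}-E_{21},\ (N-2)E_{12},\ 0,\dots,0\big),\\
[X_{E_{11}},X_{E_{13}}]&=\big((N-1)E_{13},\ 0,\dots,0\big),\\
[X_{E_{11}},X_{E_{21}}]&=\big(0,\dots,0,\ (N-1)E_{21}\big).
\end{align*}
For $u=E_{11}$ and $v=E_{12}+F$, the vectors \eqref{eq:test} are
\[
NE_{11},\qquad 2E_{12}+F,\qquad (2N-3)E_{12}+(N-1)F.
\]
They are independent because $2(N-1)-(2N-3)=1$.

(2) Here $X_A=2AU$ and $KA=2(AW+WA)$, where $W=UU^\top$. Also $[X_A,X_B]G=4(CW-WC)$ with $C=BA-AB$. Take $W=\operatorname{diag}(2,1,\dots,1)$, $u=E_{11}$ and $v=E_{12}+E_{21}+E_{22}$. The three vectors are $8E_{11}$, $6(E_{12}+E_{21})+4E_{22}$ and $4(E_{12}+E_{21})$.

(3) Take $x_1^\ell=e_1$ and $x_2^\ell=e_2$ for all $\ell$, and set the other factors to zero. Let $u=e_1^{\otimes N}$ and $v=v_1+v_2$, where $v_1=e_2\otimes e_1^{\otimes(N-1)}$ and $v_2=e_2^{\otimes N}$. The field $X_u$ vanishes to second order on the second summand, and $X_{v_2}$ does so on the first. The three vectors are $Nu$, $v_1+Nv_2$ and $(N-1)v_1$.

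(4) In Fourier coordinates, after rescaling the outputs, $G$ is a direct sum of products of $N$ real or complex numbers. Frequency zero gives a real block. Since $d\ge3$, frequency one gives a complex block $z_1\cdots z_N$, on which $K$ is multiplication by $\kappa=\sum_\ell\prod_{j\ne\ell}|z_j|^2$. Set all factors equal to $1$. Then $X_1\kappa=2N(N-1)$ and $X_i\kappa=0$. In $\RR\oplus\mathbb C$, take $u=(0,1)$ and $v=(1,i)$. The three vectors are $(0,N)$, $(N,Ni)$ and $(0,2N(N-1)i)$.
\end{proof}

\section{Conclusion}

For regular analytic parametrizations of at least three weights, time-warped mirror flow is the only source of informative implicit regularizers at generic initializations. The characterization is local and concerns exact descriptions of the solution. It leaves room for regularizers at exceptional initializations, and for descriptions that are approximate or restricted to special data. The case $d=2$, in which two independent samples already determine the weights, is not covered.

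\appendix

\section{Omitted proofs in Section~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $h(s)=\ip{\theta}{G(e^{sX_\theta}x)}$. Then $h'=\ip{\theta}{K\theta}>0$ on $[0,1]$. The gradient flow is $e^{s(t)X_\theta}x$, where $s(0)=0$ and $\dot s=h(1)-h(s)$. Hence $s(t)$ increases to $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
With $\rho=ZG(x)-Y$, the flow satisfies
\[
\dot x=-X_{Z^\top\rho}(x),\qquad \dot\rho=-ZK(x)Z^\top\rho .
\]
In an analytic chart at $x_0$, extend these equations holomorphically in $(x,Z,Y)$. On a small complex neighborhood, the Hermitian part of $ZKZ^\top$ is at least $\lambda I$ for some $\lambda>0$, and $|\dot x|\le C|\rho|$. While the solution stays there, $|\rho(t)|\le e^{-\lambda t}|\rho(0)|$, and its length is at most $C|\rho(0)|/\lambda$. For data in a smaller complex neighborhood, the solution therefore never leaves, and it converges uniformly in the data. A uniform limit of holomorphic maps is holomorphic.
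\end{proof}

\section{Omitted proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{From a regularizer to weighting invariance}

\begin{proof}[Proof of Lemma~\ref{lem:pref}]
An affine change of the weights, with the corresponding change of datasets, does not affect the flow. So assume $G(x)=0$ and $K(x)=I$, and write $\theta(y)=\theta(x,y)$. Let $B_r$ be the open ball of radius $r$ about $0$. Choose $\varepsilon$ so that $B_{2\varepsilon}\subseteq\Omega$, so that $|\theta(y)-y|\le|y|/10$ on $B_{2\varepsilon}$, and so that the closed arcs of Lemma~\ref{lem:one} leading to points of $B_{2\varepsilon}$ lie in $U$. By that lemma,
\begin{equation}\label{eq:hyper}
R(y)\le R(y')\qquad\text{if }y,y'\in B_{2\varepsilon},\ y\ne0,\ \ip{\theta(y)}{y'-y}=0.
\end{equation}
Also $R(0)\le R(y')$ for all $y'\in\Omega$, since the flow is stationary for a dataset $(z^\top,0)$ with $z\perp y'$.

\emph{Step 1: half-spaces.} Let $\delta=\varepsilon/10$. We claim that
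\begin{equation}\label{eq:half}
R(y)\le R(y')\qquad\text{if }y,y'\in B_\delta,\ y\ne0,\ \ip{\theta(y)}{y'-y}\ge0.
\end{equation}
Take a unit vector $e\perp\theta(y)$ and put $z_s=y+se$ for $0\le s\le\varepsilon$. These points are nonzero, because $\ip{\theta(y)}{z_s}=\ip{\theta(y)}{y}>0$. The function $\ip{\theta(z_s)}{y'-z_s}$ is nonnegative at $s=0$. At $s=\varepsilon$ it is at most $1.1\,\delta|z_\varepsilon|-0.9|z_\varepsilon|^2<0$. At a zero of this function, \eqref{eq:hyper} gives $R(y)\le R(z_s)\le R(y')$, proving the claim.

If the angle between $y$ and $y'$ is at most $\pi/3$ and $|y'|\ge3|y|>0$, then
\[
\ip{\theta(y)}{y'-y}\ge0.4\,|y||y'|-1.1\,|y|^2>0.
\]
Three such steps cover any angle. Hence
\begin{equation}\label{eq:radial}
R(y)\le R(y')\qquad\text{if }27|y|\le|y'|<\delta.
\end{equation}

\emph{Step 2: small convex sublevel sets.} Since $R$ is informative, there are arbitrarily small nonzero $y_1,y_2$ with $R(y_1)<R(y_2)$. Put $C=\{y\in B_\delta:R(y)\le R(y_1)\}$. By \eqref{eq:radial},
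\[
B_{|y_1|/27}\subseteq C\subseteq B_{27|y_2|}.
\]
By \eqref{eq:half},
\begin{equation}\label{eq:sep}
\ip{\theta(y)}{w-y}<0\qquad\text{for all }w\in C,\ y\in B_\delta\setminus C.
\end{equation}
In particular, no point outside $C$ lies between two points of $C$. So $C$ is convex.

\emph{Step 3: two samples.} Fix $Z\in\RR^{2\times d}$ of rank two and $Y\ne0$, and let $\gamma(\tau)=S(x,Z,\tau Y)$. Choose $\tau_0>0$ so that, on $[0,\tau_0]$, the curve $\gamma$ is analytic and lies in $B_\delta$, and the corresponding flows and their limits lie in $U$. Take $C$ as in Step 2, small enough that $\overline C\subset B_\delta$ and $\gamma(\tau_0)\notin\overline C$. Let $\tau^*$ be the largest $\tau\le\tau_0$ with $\gamma(\tau)\in\overline C$, and put $y^*=\gamma(\tau^*)$. Then
\[
0<\tau^*\le27\,\|Z\|\,|y_2|/|Y|.
\]

For $\tau^*<\tau\le\tau_0$, the point $\gamma(\tau)$ minimizes $R$ on $\Omega\cap\{Zw=\tau Y\}$ and lies outside $C$. So that affine space misses $C$. Since $Z$ is surjective, $\{Zw=\tau^*Y\}$ then misses the interior of $C$. By separation, there is a nonzero $\nu\in\row Z$ with $\ip{\nu}{w-y^*}\le0$ on $\overline C$.

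Suppose $\theta(y^*)$ is not a multiple of $\nu$. Choose $e$ with $\ip{\theta(y^*)}{e}<0<\ip{\nu}{e}$. For small $s>0$, the point $y=y^*+se$ lies in $B_\delta\setminus\overline C$. Letting $w\to y^*$ in \eqref{eq:sep} gives $\ip{\theta(y)}{e}\ge0$, a contradiction as $s\to0$. Hence $\theta(\gamma(\tau^*))\in\row Z$.

As $C$ shrinks, the positive numbers $\tau^*$ tend to zero. By analyticity, $\theta(\gamma(\tau))\in\row Z$ for all small $\tau$. This holds in every direction $Y$, so analyticity in $Y$ gives
\[
\theta(S(x,Z,Y))\in\row Z\qquad\text{for all }Y\text{ near }0.
\]
The map $\lambda\mapsto Z\Psi_x(Z^\top\lambda)$ is a local diffeomorphism at $0$. So there is only one small $y$ with $Zy=Y$ and $\theta(y)\in\row Z$. These two conditions are unchanged when $(Z,Y)$ is replaced by $(PZ,PY)$, and the lemma follows.
\end{proof}

\subsection{Construction of the potentials}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
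We work near $(x_0,G(x_0))$ and shrink the neighborhood finitely many times.

\emph{Step 1: the solution is constant along the fields of its own data.} Fix three invertible $2\times2$ matrices $P_j$ such that the $P_j^\top P_j$ span the symmetric matrices. Let $Z_0$ have two orthonormal rows, and write $\rho=ZG(x)-Y$. The difference $S(x,P_jZ,P_jY)-S(x,Z,Y)$ is analytic in $(x,Z,\rho)$ near $(x_0,Z_0,0)$, and all its Taylor coefficients in $\rho$ vanish. So it vanishes on a neighborhood of that point. By compactness, the size of this neighborhood can be chosen independently of $Z_0$.

The limit of a flow does not change when the initialization moves along that flow. Applied to $(P_jZ,P_jY)$, this gives $X_uS(x,Z,Y)=0$ for $u=Z^\top P_j^\top P_j\rho$. If $\rho\ne0$, these vectors span $\row Z$. By linearity in $u$, and by continuity at $\rho=0$,
\begin{equation}\label{eq:const}
X_uS(x,Z,Y)=0\qquad\text{for all }u\in\row Z.
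\end{equation}

\emph{Step 2: motion of $\theta$.} Given $(x,y)$, let $V$ be a two-dimensional subspace containing $\theta(x,y)$. Let $Z$ have orthonormal rows spanning $V$, and set $Y=Zy$. For $x'$ near $x$, there is a unique small $\theta'\in V$ with $Z\Psi_{x'}(\theta')=Y$. The point $e^{X_{\theta'}}x'$ already interpolates, so \eqref{eq:const} gives
\[
S(x',Z,Y)=S(e^{X_{\theta'}}x',Z,Y)=\Psi_{x'}(\theta').
\]
For $x'=x$ the right side is $y$. By \eqref{eq:const}, the left side remains $y$ when $x'=e^{tX_u}x$ with $u\in V$. Hence $\theta(e^{tX_u}x,y)\in V$, and so $X_u\theta(x,y)\in V$.

Define an analytic matrix $J(x,y)$ by $Ju=X_u\theta$. Where $\theta\ne0$, it preserves every plane containing $\theta$. Since $d\ge3$, it preserves the line $\RR\theta$, and it preserves every line in $\RR^d/\RR\theta$. It is therefore scalar on the quotient, which means that
\[
J=\sigma I+\theta b^\top
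\]
for a scalar $\sigma$ and a vector $b$. Both extend analytically across $\theta=0$. Indeed, $(x,\theta)$ are analytic coordinates, and for $j\ne i$ the entry $J_{ji}$ vanishes on $\{\theta_j=0\}$. Thus $b_i=J_{ji}/\theta_j$ is analytic, and so is $\sigma=J_{ii}-\theta_ib_i$. By \eqref{eq:graph}, $\sigma=-1$ when $y=G(x)$.

Put $p=-\theta/\sigma$, and define $c$ by $\ip{c}{u}=\ip{b}{u}-(X_u\sigma)/\sigma$. Then
\begin{equation}\label{eq:p}
X_up=-u+\ip{c}{u}p.
\end{equation}
Moreover, $p=0$ and $\partial_yp=K(x)^{-1}$ when $y=G(x)$.

\emph{Step 3: $p$ is a gradient.} Let $\alpha=\ip{p}{\dd y}$, $\omega_u=\ip{u}{\dd y}$ and $c_u=\ip{c}{u}$, where $\dd$ is the exterior derivative in $y$. By \eqref{eq:p},
\begin{equation}\label{eq:forms}
X_u\alpha=-\omega_u+c_u\alpha,\qquad X_u\dd\alpha=\dd c_u\wedge\alpha+c_u\,\dd\alpha .
\end{equation}
Fix $(x,y)$, put $u=\theta(x,y)$, and let $x_t=e^{tX_u}x$ for $0\le t\le1$. Then $\theta(x_t,y)=(1-t)u$, so $\alpha$ is a multiple of $\omega_u$ at $(x_t,y)$. By \eqref{eq:forms}, the form $\Xi_t=(\omega_u\wedge\dd\alpha)(x_t,y)$ satisfies the linear equation $\dot\Xi=c_u\Xi$. At $t=1$ we have $y=G(x_1)$, so $\partial_yp$ is symmetric there and $\Xi_1=0$. Therefore $\Xi_0=0$. This shows that $\alpha\wedge\dd\alpha=0$ identically.

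Now apply $X_u$ to this identity, for arbitrary $u$. By \eqref{eq:forms}, we obtain $\omega_u\wedge\dd\alpha=0$. In dimension $d\ge3$, a two-form whose wedge product with every one-form vanishes is zero. So $\dd\alpha=0$.

On a product neighborhood $U\times\Omega$ with $G(U)\subseteq\Omega$, define $\cR(x,y)$ by integrating $\alpha$ along the segment from $G(x)$ to $y$. Then $\nabla\cR=p$, which gives (ii) and (iii). Property (i) holds on a small enough neighborhood, by continuity of the Hessian.
\end{proof}

\subsection{Rigidity with finitely many parameters}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
By (i) and (ii), we can shrink $U$ and choose $r_0>0$ so that
\[
\Sigma_{x,r}=\{y\in\Omega:\cR(x,y)=r\}
\]
is a nonempty compact connected hypersurface for every $(x,r)$ in $\widehat M=U\times(0,r_0)$. By (iii), the $y$-gradient of $X_u\cR+\ip{u}{y}$ is $\ip{c}{u}\nabla\cR$. This function is thus constant on each $\Sigma_{x,r}$, and we can write
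\begin{equation}\label{eq:B}
X_u\cR=-\ip{u}{y}+B_u(x,\cR),\qquad \ip{c}{u}=B_u'(x,\cR)\qquad\text{where }0<\cR<r_0.
\end{equation}
Here a prime denotes $\partial_r$. The function $B_u$ is linear in $u$. It is analytic on $\widehat M$, because a point of $\Sigma_{x,r}$ can locally be chosen analytically in $(x,r)$. It suffices to prove $B_u''=0$. Then $c(x,\cdot)$ is constant on an open set, hence on $\Omega$.

\emph{Step 1: profiles.} For each fixed $y$, let $H_y\subset\widehat M$ be the hypersurface $r=\cR(x,y)$. Let $Q(x,r,y)$ be a polynomial in $y$ whose coefficients are analytic on $\widehat M$. Say that a vector field $\xi$ on $\widehat M$ \emph{has profile $Q$} if $\xi-Q(\cdot,y)\partial_r$ is tangent to $H_y$ for every $y$. Equivalently,
\begin{equation}\label{eq:profile}
\xi\big(r-\cR(x,y)\big)=Q(x,r,y)\qquad\text{for all }y\in\Sigma_{x,r}.
\end{equation}
The field $\partial_r$ has profile $1$. By \eqref{eq:B}, the field $\widehat X_u=X_u+B_u\partial_r$ has profile $\ip{u}{y}$.

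Fix $u,v$. The fields $T_u=\widehat X_u-\ip{u}{y}\partial_r$ and $T_v=\widehat X_v-\ip{v}{y}\partial_r$ are tangent to $H_y$, so their bracket is too. Using $[\partial_r,\widehat X_u]=B_u'\partial_r$, we compute
\[
[T_u,T_v]+B_u'T_v-B_v'T_u=[\widehat X_u,\widehat X_v]+B_u'\widehat X_v-B_v'\widehat X_u=:\Lambda .
\]
The right side does not involve $y$. So the single field $\Lambda$ is tangent to every $H_y$.

The component of $[\widehat X_u,\widehat X_v]$ along $U$ is $[X_u,X_v]$, which does not depend on $r$. Hence
\[
[\Lambda,\partial_r]=B_v''\widehat X_u-B_u''\widehat X_v+h\,\partial_r
\]
for some analytic function $h$ on $\widehat M$. This field has the profile
\[
\ell=\ip{q}{y}+h,\qquad q=B_v''\,u-B_u''\,v .
\]

\emph{Step 2: brackets raise the degree.} If $\xi$ has profile $Q$, then
\[
[\Lambda,\xi-Q\partial_r]=[\Lambda,\xi]-(\Lambda Q)\partial_r-Q[\Lambda,\partial_r]
\]
is tangent to $H_y$. So $[\Lambda,\xi]$ has profile $\Lambda Q+\ell Q$. The field $\Lambda$ acts only on the coefficients of $Q$, so $\Lambda Q$ has no larger degree than $Q$. Define $\xi_0=\partial_r$ and $\xi_{k+1}=[\Lambda,\xi_k]$. By induction, $\xi_k$ has a profile of the form
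\[
Q_k=\ip{q}{y}^k+\text{terms of degree less than $k$ in $y$}.
\]

\emph{Step 3: counting dimensions.} Suppose the linear functional $u\mapsto B_u''$ is nonzero at some point $(x,r)$. Choose $v$ with $B_v''=1$ there, and any nonzero $u$ in its kernel. Then $q=u$ at that point. Since $\dim\widehat M=m+1$, the vectors $\xi_0,\dots,\xi_{m+1}$ are linearly dependent at $(x,r)$. By \eqref{eq:profile}, the same nontrivial combination of the $Q_k(x,r,\cdot)$ vanishes on $\Sigma_{x,r}$. This is a nonzero polynomial whose top-degree part is a multiple of a power of $\ip{u}{y}$.

The kernel has dimension $d-1\ge2$, so we can repeat the construction with a second vector $\tilde u$ independent of $u$. The two polynomials have no common nonconstant factor, because its top-degree part would divide powers of both $\ip{u}{y}$ and $\ip{\tilde u}{y}$. Their common zero set therefore has dimension at most $d-2$. But it contains the hypersurface $\Sigma_{x,r}$. This contradiction proves $B_u''=0$.
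\end{proof}

\section{Omitted proofs in Section~\ref{sec:none}}\label{app:none}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $\Psi=\Psi_{x_0}$, and consider the analytic one-form $\beta=\ip{\theta}{\dd\Psi(\theta)}$ on $\Theta_{x_0}$. We first show that $\beta\wedge\dd\beta$ is not identically zero. With all coefficients evaluated at $x_0$,
\[
\Psi(\theta)=G+K\theta+\tfrac12X_\theta X_\theta G+O(|\theta|^3).
\]
The expression $\ip{c}{X_aX_bG}=X_a\ip{c}{Kb}$ is symmetric in $b$ and $c$. It follows that
\[
\dd\beta(u,v)=\ip{u}{\partial\Psi\,v}-\ip{v}{\partial\Psi\,u}=-\tfrac12\ip{\theta}{[X_u,X_v]G}+O(|\theta|^2).
\]
Take $u,v$ for which the vectors \eqref{eq:test} are independent. Choose $n\perp Ku,Kv$ with $\ip{n}{[X_u,X_v]G}=1$. At $\theta=tn$, both $\beta(u)$ and $\beta(v)$ are $O(t^2)$, and $\dd\beta=O(t)$. Therefore
\[
(\beta\wedge\dd\beta)(n,u,v)=-\tfrac12t^2\ip{n}{Kn}+O(t^3),
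\]
which is nonzero for small $t\ne0$.

By analyticity, the set where $\beta\wedge\dd\beta=0$ or $\det\partial\Psi=0$ is null, and so is its image under $\Psi$. Every other point of $\Psi(\Theta_{x_0})$ lies in a small ball $O$ on which $\Psi$ has a local inverse $\theta(y)\ne0$ and the hyperplane field $\theta(y)^\perp$ is nowhere integrable. Let $F_1,\dots,F_{d-1}$ be smooth vector fields spanning this hyperplane field. Together with their first brackets, they span $\RR^d$. We show that $R$ is constant on $O$.

Let $y,y'\in O$. By the Chow--Rashevskii theorem \cite{Chow}, any two points of a connected open set are joined by a composition of flows of a bracket-generating family. Take such a composition from $y$ to $y'$. Append the flows $e^{t_iF_i}$ for $i<d$, and one conjugate $e^{sF_j}e^{t_dF_k}e^{-sF_j}$. Here $[F_j,F_k](y')\notin\theta(y')^\perp$, and $s\ne0$ is small and fixed. The endpoint $\Phi(t_1,\dots,t_d)$ is then a local diffeomorphism at $0$, with $\Phi(0)=y'$.

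Replace each flow by $N$ Euler steps. The resulting continuous maps $\Phi_N$ converge to $\Phi$ uniformly near $0$, and their paths lie in $O$ for large $N$. By Brouwer's theorem, $y'=\Phi_N(t)$ for some large $N$ and small $t$. Each Euler step moves a point $z$ within the hyperplane $z+\theta(z)^\perp$. By Lemma~\ref{lem:one}, $z$ minimizes $R$ on that hyperplane, so no step decreases $R$. Hence $R(y)\le R(y')$. Exchanging $y$ and $y'$ completes the proof.
\end{proof}

\end{document}
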